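\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\bK}{\mathbf K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\dist}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1}}.}
\allowdisplaybreaks

\title{\bf Root-$n$ Offline Reinforcement Learning\\ with Continuous Hidden Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the actions in an offline dataset are recorded with error, the reward and the next state are further measurements of them. The explicit influence functions built on this idea require finitely many actions, and the continuous case has remained open even for one-stage causal problems. We solve it for smooth models with polynomially ill-posed proxies. The behavior policy, the dynamics and the law of the recording error are all nonparametric. We give a necessary and sufficient condition for the influence-function equations to have a smooth solution, together with a formula for a solution. The resulting estimator of the policy value is multiply robust, root-$n$ consistent and asymptotically normal, and no nuisance convergence rate is assumed. The same construction gives root-$n$ regret for policy learning. These results hold when the record is centered at the true action in mean, or through another smooth moment condition. When it is centered in median, we show that no estimator attains the root-$n$ rate, although the value is still identified.
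\end{abstract}

\section{Introduction}\label{sec:intro}

Offline reinforcement learning (RL) evaluates and improves decision rules using trajectories that have already been collected. For off-policy evaluation (OPE) with correctly recorded actions, density-ratio and doubly robust methods are well understood \citep{liu,kallus}. Many actions, however, are quantities: a dose, a torque, a negotiated price. The record of such an action is seldom exact, and the size and shape of its error can depend on both the state and the action.

\citet{bian} introduced OPE with hidden actions. They observed that the recorded action, the reward and the next state can act as three conditionally independent measurements of the true action, and derived a multiply robust estimator for finite action sets. Their work extends the theory of \citet{zhou} for a hidden binary treatment, which rests on the identification arguments of \citet{kruskal}, \citet{hu} and \citet{allman}. \citet{guoa,guob} and \citet{egami} have developed related estimators for other hidden variables. The explicit constructions in these papers require finite support. \citet{guoa,guob} leave the continuous case open, and the former also ask for learning procedures that attain the required nuisance rates.

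Continuous variables have a long history in the measurement-error literature. With an additive, independent error, one can use deconvolution or the identity of \citet{kotlarski}; see \citet{schennach}, \citet{zhu} and \citet{huang}. \citet{evdokimov} approximate nonclassical models when the error is small. \citet{hs} study the general three-measurement model, with the hidden variable defined as, for example, the mean or the median of its record. Their root-$n$ theory concerns a sieve likelihood estimator of a finite-dimensional parameter, under high-level conditions that include the existence of a Riesz representer. \citet{arganaraz} characterize orthogonal moments in latent-variable models by operator equations, and solve these for moments in the additive Kotlarski model. We know of no earlier general formula for an influence function when the hidden variable is continuous and all three measurement laws are nonparametric.

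\head{Challenges and contributions} The finite-action estimators use observable weights whose conditional mean is the indicator of one action. On a continuum the indicator would become a point mass, which a noisy measurement cannot reproduce. In addition, the nuisance functions solve a nonlinear ill-posed problem, and every smooth relabeling of the actions leaves the law of the data unchanged.

We address these difficulties in four steps. First, for any two candidate models we construct one statistic that is unbiased for a given hidden moment under both. This shows that the policy value is a Lipschitz function of the observed law in a weak metric (Theorem~\ref{thm:id}). Second, we determine exactly when the influence-function equations of \citet{zhou} and \citet{bian} have a smooth solution, and we solve them with divided differences (Theorems~\ref{thm:lift} and~\ref{thm:if}). This part applies to any smooth moment of the hidden law. Third, we obtain multiple robustness, valid confidence intervals and root-$n$ regret from conditions on the data-generating process alone (Theorems~\ref{thm:error} and~\ref{thm:clt}, Corollaries~\ref{cor:robust} and~\ref{cor:learn}). Fourth, we show that mean and median centering, which serve equally well for identification, give different rates: median centering makes the minimax rate polynomially slower than root-$n$ (Theorem~\ref{thm:median}).

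\head{Organization} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} treats identification and influence functions, Section~\ref{sec:est} defines the estimator, and Section~\ref{sec:theory} gives the upper and lower bounds. Section~\ref{sec:ex} verifies the assumptions in examples, and Section~\ref{sec:disc} discusses limitations. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Consider a time-homogeneous Markov decision process with state space $\cS$, a known closed action set $\cA\subseteq I=[0,1]^d$, and discount factor $\gamma\in(0,1)$. The main case is $\cA=I$. For a target policy $\pi$, write $g(s,\pi)=\int g(s,a)\pi(da\mid s)$. Given a known initial law $p_e$, let
\[
Q(s,a)=\E^\pi\Big[\sum_{t\ge1}\gamma^{t-1}R_t\Bigm| S_1=s,A_1=a\Big],\qquad V(\pi)=\E_{p_e}Q(S,\pi).
\]
Let $p_t^\pi$ be the law of $(S_t,A_t)$ under $p_e$ and $\pi$, and put $p^*=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}p_t^\pi$.

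The data consist of $N$ independent, identically distributed trajectories of fixed length $T$, generated by an unknown Markov policy. Thus there are $n=NT$ transitions. Let $p$ be the average over $t\le T$ of the law of $(S_t,A_t)$ in the data. Define
\[
\omega=\frac{dp^*}{dp},\qquad \delta=R+\gamma Q(S',\pi)-Q(S,A),\qquad f_0=\frac{\omega\,\delta}{1-\gamma}.
\]
When $A$ is observed, $f_0$ is an influence function for $V(\pi)$ \citep{kallus}.

A \emph{box} is a finite product of compact intervals and circles. We write $\|\cdot\|_j$ for the $C^j$ norm on a box, and $pg$ for $\int g\,dp$.

\section{RL with a Continuous Unobserved Action}\label{sec:model}

We observe $O=(S,X,Y,Z)$ at each transition, and never $A$. Each of the four components lies in a box, and $d_O$ is their total dimension. The variable $X$ is the recorded action. The variables $Y$ and $Z$ are two groups of other measurements, and $R$ and $S'$ are known smooth functions of $(S,Y,Z)$. The setting of \citet{bian} is $Y=R$, $Z=S'$. One may instead divide the coordinates of $S'$ between $Y$ and $Z$. Then $R$ can be a function of $S'$, or can be unrelated to the action.

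For $W\in\{X,Y,Z\}$, we call the conditional law $K_W(dw\mid s,a)$ a \emph{channel}; it is defined for all $a\in I$. Given $g(s,a,x,y,z)$, the function $K_Wg$ is obtained by integrating out $w$ at the same $(s,a)$. These operators commute. Put $\bK=K_XK_YK_Z$ and $Pg=p\bK g$.

Fix $L\ge1$ and an integer $\beta\ge0$, and set
\[
k_0=\lfloor d_O/2\rfloor+1,\qquad k=k_0+2\beta+2,\qquad m=k+2\beta+3.
\]
A \emph{bridge} for $K_W$ is a linear map $B_W$ that sends $h\in C^\beta(I)$ to a function of $(s,w)$, such that
\begin{equation}\label{eq:bridge}
K_W(B_Wh)(s,a)=h(a)\ \text{ on }\cS\times\cA,\qquad
\|B_Wh\|_j\le L\|h\|_{j+\beta}\ \ (0\le j\le m),
\end{equation}
and $B_W1=1$. Thus $B_Wh$ is an unbiased estimate of $h(A)$, as in corrected scores \citep{stefanski,nakamura} and proximal inference \citep{miao}. It is unknown and need not be unique. We write $B_{W,a}[\,\cdot\,]$ to indicate that the bridge acts on the variable $a$, with all others held fixed.

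\begin{assumption}\label{as:channels}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item (Conditional independence) Given $(S_t,A_t)$ and the past, $X_t,Y_t,Z_t$ are independent, with laws $K_X,K_Y,K_Z$ evaluated at $(S_t,A_t)$.
\item (Smoothness) $\|K_Wg\|_j\le L\|g\|_j$ for each $W$, each $0\le j\le m$, and each $C^j$ function $g$ of $w$.
\item (Centering) For a known $\mathbb R^d$-valued function $\rho(x,a)$ of class $C^m$,
\[
\int\rho(x,a)K_X(dx\mid s,u)=\Gamma(s,u,a)(u-a),\qquad u,a\in I,
\]
where the unknown matrix $\Gamma$ satisfies $\|\Gamma\|_m,\|\Gamma^{-1}\|_m\le L$.
\item (Relevance) $K_Z$ has a bridge, and one of the following is known to hold:
\begin{enumerate}[label=(\alph*)]
\item $K_Y$ has a bridge;
\item $K_X$ has a bridge, $d=1$, $\rho(x,a)=x-a$, and $\partial_a\theta\ge1/L$, where $\theta=K_Yl$ for a known smooth function $l(y)$.
\end{enumerate}
\end{enumerate}
\end{assumption}

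With $\rho(x,a)=x-a$, condition (iii) says only that $\E(X\mid S,A)=A$. Some such condition is needed. Order restrictions determine finitely many labels, but an increasing relabeling of an interval preserves them and changes the value. Condition (iv) replaces the full-rank conditions of the finite case, and $\beta$ measures the degree of ill-posedness. Under (a), the record need not have a bridge. Under (b), $Y$ can be a binary reward.

\begin{assumption}\label{as:policy}
(i) (Smoothness) $\|Q\|_m\le L$, and $\|g(\cdot,\pi)\|_j\le L\|g\|_j$ for all $g\in C^j(\cS\times I)$ and $0\le j\le m$. (ii) (Coverage) $p^*=\omega p$ with $\|\omega\|_m\le L$.
\end{assumption}

A \emph{model} $P$ consists of a law $p$ on $\cS\times\cA$, three channels, and a choice of the objects required by these assumptions. Let $\cM$ be the class of all models satisfying both assumptions, with one fixed alternative in (iv). Unless stated otherwise, constants $C,\kappa>0$ depend only on $L,\beta,\gamma$, the boxes and the known functions, and may change between occurrences. We compare observed laws by
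\[
\dist(P,P')=\sup\{|Pg-P'g|:\ g=g(s,x,y,z),\ \|g\|_{k_0}\le1\}.
\]

\begin{theorem}[Identification and stability]\label{thm:id}
If $P$ and $P'$ satisfy Assumption~\ref{as:channels} with the same alternative in (iv), then every $C^k$ function $f(s,a,x,y,z)$ satisfies
\[
|Pf-P'f|\le C\,\dist(P,P')\,\|f\|_k .
\]
If $P,P'\in\cM$, then $|V_P(\pi)-V_{P'}(\pi)|\le C\,\dist(P,P')$.
\end{theorem}

We next construct influence functions. Given a full-data function $f$, the task identified by \citet{zhou} and \citet[Lemma 3]{bian} is to find $H(O)$ with the same conditional mean as $f$ given $(S,A,W)$, for each $W$. In operator form,
\begin{equation}\label{eq:three}
K_YK_Z(H-f)=K_XK_Z(H-f)=K_XK_Y(H-f)=0,
\end{equation}
for all $(s,a)\in\cS\times\cA$ and all values of the remaining argument.

Number the measurements, and define a residual $\lambda$, as follows:
\[
\begin{array}{lll}
\text{under (a):}&(W_1,W_2,W_3)=(X,Y,Z),&\lambda(s,w_1,a)=\rho(x,a);\\[2pt]
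\text{under (b):}&(W_1,W_2,W_3)=(Y,X,Z),&\lambda(s,w_1,a)=l(y)-\theta(s,a).
\end{array}
\]
In both cases $K_2$ and $K_3$ have bridges, and
\begin{equation}\label{eq:lambda}
\int\lambda(s,w_1,a)K_1(dw_1\mid s,u)=\Gamma_1(s,u,a)(u-a),\qquad \|\Gamma_1^{-1}\|_{m-1}\le C.
\end{equation}
Here $\Gamma_1$ is $\Gamma$ under (a), and the divided difference of $\theta$ under (b). For $g=g(s,a,w_1,w_2)$, define
\begin{align}
F_g(s,u,a)&=\iint g(s,a,w_1,w_2)\,K_1(dw_1\mid s,u)\,K_2(dw_2\mid s,u),\nonumber\\
D_g(s,u,a)&=\Gamma_1(s,u,a)^{-\top}\int_0^1(\nabla_aF_g)\big(s,u,a+v(u-a)\big)\,dv,\nonumber\\
\Lambda_3g&=B_{3,a}\Big[g(s,a,w_1,w_2)+\lambda(s,w_1,a)^\top B_{2,u}\big[D_g(s,u,a)\big]\Big].\label{eq:lift}
\end{align}
The function $\Lambda_3g$ depends only on the observed variables. Its first term imputes the action from $W_3$. Its second term makes the conditional mean of the bracket constant in $a$, so that an error in $B_3$ alone causes no bias. Define $\Lambda_2$ by exchanging the indices $2$ and $3$, and put
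\[
\Lambda f=\Lambda_3(K_3f)+\Lambda_2(K_1K_2f-\bK f).
\]

\begin{theorem}[Solvability]\label{thm:lift}
Let Assumption~\ref{as:channels} hold and let $f\in C^j$, where $2\beta+2\le j\le m$. Then $\|\Lambda f\|_{j-2\beta-1}\le C\|f\|_j$. If
\begin{equation}\label{eq:compat}
\bK\nabla_af=0\quad\text{on }\cS\times\cA,
\end{equation}
then $H=\Lambda f$ solves \eqref{eq:three}. Conversely, if $\cA=I$ and \eqref{eq:three} has a solution $H\in C^1$, then \eqref{eq:compat} holds.
\end{theorem}

Condition \eqref{eq:compat} says that an infinitesimal relabeling of the actions does not change the mean of $f$. It has no counterpart for finitely many actions, and the usual full-data influence functions generally violate it. For example, it fails for $f=a$. Hence the equations in Assumption 10 of \citet{guoa} have no $C^1$ solution when the hidden variable fills an interval and the channels are smooth with full support.

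Centering removes this obstruction. For any smooth $c(s,a)$ we have $\bK\nabla_a(c^\top\rho)=-\Gamma(s,a,a)^\top c$. So there is exactly one $c$ on $\cS\times\cA$ for which $f+c^\top\rho$ satisfies \eqref{eq:compat}. For $f_0$ this gives
\[
f^\pi=\frac{\omega(s,a)}{1-\gamma}\Big\{\delta-\nabla_aQ(s,a)^\top\Gamma(s,a,a)^{-1}\rho(x,a)\Big\}.
\]

To define influence functions, consider paths $p_\zeta=(1+\zeta\dot\ell_0)p$ and $K_{W,\zeta}=(1+\zeta\dot\ell_W)K_W$. The scores $\dot\ell_0(s,a)$ and $\dot\ell_W(s,a,w)$ are bounded and satisfy $p\dot\ell_0=0$, $K_W\dot\ell_W=0$ and $K_X(\rho\dot\ell_X)=0$. Let $\dot\ell$ be their sum. A mean-zero function $\varphi(O)$ is an influence function if $\frac{d}{d\zeta}V_\zeta(\pi)|_{\zeta=0}=P\{\varphi\,\E(\dot\ell\mid O)\}$ on every such path.

\begin{theorem}[Influence function]\label{thm:if}
For $P\in\cM$, the function $\varphi^\pi=\Lambda f^\pi$ solves \eqref{eq:three} with $f=f^\pi$, satisfies $\|\varphi^\pi\|_{k+1}\le C$, and is an influence function for $V(\pi)$.
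\end{theorem}

The formula is simplest under (a) with $d=1$, $\rho=x-a$, $Y=R$ and $Z=S'$. Let $\theta_R(s,a)$ and $M(s,a)$ be the conditional means of $R$ and $Q(S',\pi)$. Let $\mathsf L_{u,a}h$ be the straight line that agrees with $h(S,\cdot)$ at $u$ and $a$, or the tangent line if $u=a$. In \eqref{eq:lift} the terms containing $\partial_aQ$ cancel, leaving
\begin{equation}\label{eq:chord}
\begin{split}
(1-\gamma)\varphi^\pi=B_{Z,a}B_{Y,u}\Big[&\omega(S,a)\{R-(\mathsf L_{u,a}\theta_R)(X)\}\\
&+\gamma\,\omega(S,u)\{Q(S',\pi)-(\mathsf L_{u,a}M)(X)\}\Big].
\end{split}
\end{equation}
This is the usual doubly robust score with each regression replaced by a chord. The two proxies supply the endpoints, and the chord is evaluated at the recorded action. Divided differences play a similar role in the Daleckii--Krein formula for the derivative of a matrix function \citep[Chapter V]{bhatia}.

\section{Estimation Procedure}\label{sec:est}

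Split the trajectories into a training set of size $N_0$ and an evaluation set of size $N_1=N-N_0$. We use the classical combination of a minimum-distance fit and a one-step correction.

\head{Nuisance functions} Let $\mathbb P_0$ be the empirical law of the training transitions. The class $\cM$ is totally bounded under $\dist$, so it contains a dense sequence. Let $\wh P$ be the first member of this sequence with
\[
\dist(\wh P,\mathbb P_0)\le\inf_{P'\in\cM}\dist(P',\mathbb P_0)+N_0^{-1/2}.
\]
A hat denotes a quantity computed in the model $\wh P$. No label alignment is needed.

\head{Value estimator} For each evaluation trajectory let $\xi_i=T^{-1}\sum_{t\le T}\wh\varphi^\pi(O_{i,t})$. Let $\bar\xi$ and $\wh\sigma^2$ be the sample mean and variance of these variables, and set
\[
\wh V(\pi)=V_{\wh P}(\pi)+\bar\xi .
\]

\section{Theory}\label{sec:theory}

Given the training data, the bias of $\wh V(\pi)$ is $\mathcal B=V_{\wh P}(\pi)+P\wh\varphi^\pi-V_P(\pi)$. Write $\Delta_W=K_W-\wh K_W$.

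\begin{theorem}[Error bound]\label{thm:error}
For any $P,\wh P\in\cM$,
\begin{equation}\label{eq:bias}
\begin{split}
\mathcal B={}&p\big[(\Delta_Y\Delta_ZK_X+\Delta_X\Delta_Y\wh K_Z+\Delta_X\Delta_Z\wh K_Y)(\wh\varphi^\pi-\wh f^\pi)\big]\\
&+(1-\gamma)^{-1}p\big[(\wh\omega-\omega)(K_YK_Z-\wh K_Y\wh K_Z)\wh\delta\,\big].
\end{split}
\end{equation}
Let $\eps=\dist(\wh P,P)$. For fixed $P$, we have $\mathcal B=o(\eps)$ as $\eps\to0$, uniformly in $\wh P$. If $p$ dominates $c_0>0$ times Lebesgue measure on $\cS\times I$, then $|\mathcal B|\le C\eps^{1+\kappa}$, where $C$ also depends on $c_0$. Finally, the fit in Section~\ref{sec:est} satisfies $\E\eps\le CN_0^{-1/2}$.
\end{theorem}

\begin{corollary}[Multiple robustness]\label{cor:robust}
Suppose that $\wh V(\pi)$ is computed from any fixed working model $\wh P\in\cM$. It is exactly unbiased if the working model is correct for one of the sets
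\[
\{K_Y,K_Z\},\qquad\{\omega,K_X,K_Y\},\qquad\{\omega,K_X,K_Z\}.
\]
Under (a) with $\rho=x-a$, any two of $\omega,K_Y,K_Z$ suffice.
\end{corollary}

\head{Asymptotic normality} Let $\sigma_F^2=P\{(K_Zf_0)^2+(K_Yf_0)^2\}$. This is positive unless $\E(f_0\mid S,A,Y)$ and $\E(f_0\mid S,A,Z)$ both vanish.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Let $P\in\cM$, $\sigma_F^2>0$ and $N_0=\lfloor N/2\rfloor$. Then $\wh\sigma\le C$ and
\[
\sqrt{N_1}\,\{\wh V(\pi)-V(\pi)\}/\wh\sigma\ \xrightarrow{d}\ \mathcal N(0,1).
\]
For each $c_0>0$, the convergence is uniform over those $P\in\cM$ for which $\sigma_F^2\ge c_0$ and $p$ dominates $c_0$ times Lebesgue measure. On that class it also holds with $N_0=\lceil N/\log N\rceil$.
\end{theorem}

Thus $\wh V(\pi)\pm z_{\alpha/2}\wh\sigma/\sqrt{N_1}$ is an asymptotically valid interval of length $O(n^{-1/2})$. The first assertion allows continuous, discrete and mixed action distributions. It does not require the fitted bridges to converge.

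\head{Policy learning} Theorem~\ref{thm:id} also yields regret bounds through model-based pessimism \citep{uehara}. Given a policy class $\Pi$, let $\cM_\Pi$ consist of the models satisfying Assumption~\ref{as:channels}, and Assumption~\ref{as:policy}(i) for every $\pi\in\Pi$. Let $\mathcal C$ be the set of its members within distance $r_N=C_0\{\log(2/\alpha)/N\}^{1/2}$ of the empirical law of all transitions, where $C_0$ is a sufficiently large constant. Choose $\wh\pi$ to maximize $\inf_{P'\in\mathcal C}V_{P'}(\pi)$ to within $r_N$.

\begin{corollary}[Regret]\label{cor:learn}
If $P\in\cM_\Pi$, then with probability at least $1-\alpha$, every $\pi\in\Pi$ that has a $C^k$ density ratio $\omega^\pi$ satisfies
\[
V(\pi)-V(\wh\pi)\le C\|\omega^\pi\|_k\sqrt{\log(2/\alpha)/N}.
\]
\end{corollary}

\head{Median centering} Suppose now that $A$ is the conditional median of $X$. This corresponds to $\rho(x,a)=1/2-\mathbf 1(x\le a)$. The term $c^\top\rho$ required by Theorem~\ref{thm:lift} then jumps in $a$, whereas averaging over noisy proxies produces a continuous function of $a$. The next theorem shows that this obstruction affects every estimator.

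\begin{theorem}[No root-$n$ rate under median centering]\label{thm:median}
Let $\cA=[0,1]$, and let $P_0\in\cM$ satisfy (a) with $\rho=x-a$. Suppose that:
\begin{enumerate}[label=(\roman*)]
\item $X=A+e$, where $e$ is independent noise with a symmetric $C^\infty$ density $q$ supported in $[-1,1]$, and $q(0)>0$;
\item given $S=s$, the vector $(A,Y,Z)$ has a density $g_s$ with respect to the product of $da$ and a $\sigma$-finite measure, $g_s$ is absolutely continuous in $a$, and $\sup_s\int(\partial_ag_s)^2/g_s<\infty$;
\item $p^*\{(\partial_aQ)^2\}>0$.
\end{enumerate}
For every integer $\nu\ge1$, there are $c>0$ and median-centered models $P_N$ such that, for all large $N$,
\[
\inf_{\widetilde V}\ \max_{P\in\{P_0,P_N\}}{\Pr}_P\Big(|\widetilde V-V_P(\pi)|\ge c\,N^{-\frac{\nu+1}{2\nu+3}}\Big)\ge\frac14,
\]
where the infimum is over all estimators. The models $P_N$ satisfy Assumption~\ref{as:channels}(i), (ii) and (iv)(a) with constants independent of $N$. Their conditional densities of $X$ are uniformly bounded in $C^\nu$. The value is identified within this family of models.
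\end{theorem}

The model $P_0$ is centered in both senses. The rate attainable near it therefore depends on which of the two conditions the analyst is entitled to assume. Condition (ii) says that the proxies are noisy, and (iii) says that the action matters.

\section{Examples}\label{sec:ex}

\head{Nonlinear channels} Let $W=\mu(S,A)+e$, where $\mu$ is smooth and each $\mu(s,\cdot)$ is an embedding of $I$. Let $e$ be independent noise with $|\E\exp(i\xi^\top e)|\ge c(1+|\xi|)^{-\beta_0}$ at all frequencies, taking integer frequencies in circular coordinates. Examples are truncated exponential noise on an interval and wrapped Laplace noise on a circle. Assumption~\ref{as:channels}(ii) follows from the chain rule.

To construct a bridge, choose a smooth $\iota$ with $\iota(s,\mu(s,a))=a$. Extend $h$ to $\mathbb R^d$ by a bounded linear extension operator. Multiply $h(\iota(s,w))$ by a cutoff equal to one on the range of $\mu$, and deconvolve in $w$ by Fourier division. The resulting map $B$ satisfies \eqref{eq:bridge} for $\beta>\beta_0+\dim W$ and large $L$. The map $h\mapsto h(0)+B\{h-h(0)\}$ also preserves constants. Our estimator uses neither $\mu$, nor the law of $e$, nor additivity.

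\head{A control system with an arbitrary smooth reward} Let $\cS$ be a torus and $S'=\mu(S,A)+e$, where $e$ has independent wrapped Laplace coordinates. Suppose that $\mu$ is smooth, that each $\mu(\cdot,a)$ is a diffeomorphism, and that $S'=(Y,Z)$ with both blocks of $\mu(s,\cdot)$ being embeddings. One instance is $\mu(s,a)=s+(a,a)$ on $(\mathbb R/2\pi\mathbb Z)^{2d}$. Let $R$ be any smooth function of $(S,S')$. Let both policies and both initial laws have smooth positive densities, and let $X$ be any unbiased record with a smooth channel. Then Assumption~\ref{as:channels} holds with (a).

The density of $e$ is bounded and has bounded variation, so convolution with it maps $W^{j,\infty}$ into $W^{j+1,\infty}$. Hence the state transition operator under $\pi$ and its adjoint each gain one derivative. The function $Q(\cdot,\pi)$ and the discounted state density are bounded, and iterating their fixed-point equations shows that both are smooth. Also, $p$ has a smooth positive density. Thus Assumption~\ref{as:policy} holds for large $L$.

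For $d=1$, this system satisfies condition (ii) of Theorem~\ref{thm:median}, because $\log g_s$ is Lipschitz in $a$. In the alternatives constructed for that theorem, $\mu$ and the behavior density converge in $C^\infty$ to those of $P_0$. The preceding argument therefore gives Assumption~\ref{as:policy} uniformly for these alternatives too.

\section{Discussion}\label{sec:disc}

A continuous hidden action need not slow down policy evaluation, even though recovering its distribution is an ill-posed problem. Two invertible measurements and a smooth centering condition suffice, and smoothness of the centering cannot be dropped. Theorem~\ref{thm:lift} and the first part of Theorem~\ref{thm:id} make no use of the sequential structure, so they also apply to hidden treatments and outcomes in one-stage studies.

Several questions remain. We do not claim that $\varphi^\pi$ is efficient, or that the smoothness order $m$ or the exponent in Theorem~\ref{thm:median} is sharp. Gaussian noise is outside our assumptions, since it has no bridge of finite order. The first-stage fit needs bounds on $L$ and $\beta$, and we give no polynomial-time algorithm for it.

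\begin{thebibliography}{99}\small
\bibitem[Allman et~al.(2009)]{allman} Allman, E.~S., Matias, C., and Rhodes, J.~A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.}, 37:3099--3132.
\bibitem[Arga\~naraz and Escanciano(2025)]{arganaraz} Arga\~naraz, F. and Escanciano, J.~C. (2025). Debiased machine learning for unobserved heterogeneity: High-dimensional panels and measurement error models. arXiv:2507.13788.
\bibitem[Bhatia(1997)]{bhatia} Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.
\bibitem[Bian et~al.(2026)]{bian} Bian, Z., Zhou, Y., and Cui, Y. (2026). Learning from the unseen: Offline reinforcement learning with hidden actions. arXiv:2607.25241.
\bibitem[Egami and Shin(2026)]{egami} Egami, N. and Shin, S. (2026). Debiased inference for AI-generated data without gold-standard labels: Identification via multiple imperfect measurements. arXiv:2608.18294.
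\bibitem[Evdokimov and Zeleneev(2024)]{evdokimov} Evdokimov, K.~S. and Zeleneev, A. (2024). Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309.
\bibitem[Guo et~al.(2026a)]{guoa} Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E.~L. (2026a). Proximal causal inference for hidden outcomes. arXiv:2605.09849.
\bibitem[Guo et~al.(2026b)]{guob} Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E.~L. (2026b). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.
\bibitem[Hu(2008)]{hu} Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. \emph{J. Econometrics}, 144:27--61.
\bibitem[Hu and Schennach(2008)]{hs} Hu, Y. and Schennach, S.~M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76:195--216.
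\bibitem[Huang and Zhang(2023)]{huang} Huang, W. and Zhang, Z. (2023). Nonparametric estimation of the continuous treatment effect with measurement error. \emph{J. R. Stat. Soc. B}, 85:474--496.
\bibitem[Kakade and Langford(2002)]{kakade} Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In \emph{ICML}.
\bibitem[Kallus and Uehara(2022)]{kallus} Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Oper. Res.}, 70:3282--3302.
\bibitem[Kotlarski(1967)]{kotlarski} Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.}, 20:69--76.
\bibitem[Kruskal(1977)]{kruskal} Kruskal, J.~B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.}, 18:95--138.
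\bibitem[Liu et~al.(2018)]{liu} Liu, Q., Li, L., Tang, Z., and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. In \emph{NeurIPS}.
\bibitem[Miao et~al.(2018)]{miao} Miao, W., Geng, Z., and Tchetgen Tchetgen, E.~J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993.
\bibitem[Nakamura(1990)]{nakamura} Nakamura, T. (1990). Corrected score function for errors-in-variables models: Methodology and application to generalized linear models. \emph{Biometrika}, 77:127--137.
\bibitem[Schennach(2004)]{schennach} Schennach, S.~M. (2004). Estimation of nonlinear models with measurement error. \emph{Econometrica}, 72:33--75.
\bibitem[Stefanski(1989)]{stefanski} Stefanski, L.~A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18:4335--4358.
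\bibitem[Uehara and Sun(2022)]{uehara} Uehara, M. and Sun, W. (2022). Pessimistic model-based offline reinforcement learning under partial coverage. In \emph{ICLR}.
\bibitem[van der Vaart and Wellner(1996)]{vw} van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Zhou and Tchetgen Tchetgen(2024)]{zhou} Zhou, Y. and Tchetgen Tchetgen, E. (2024). Causal inference for a hidden treatment. arXiv:2405.09080.
\bibitem[Zhu et~al.(2022)]{zhu} Zhu, Y., Gultchin, L., Gretton, A., Kusner, M., and Silva, R. (2022). Causal inference with treatment measurement error: A nonparametric instrumental variable approach. In \emph{UAI}.
\end{thebibliography}

\appendix
\section{Auxiliary Results and Proofs}

\subsection{Lemmas}

\begin{lemma}\label{lem:param}
Up to a constant factor, the norm bounds for channels and bridges remain valid for functions that depend on further parameters in a box, with norms taken jointly in all variables. Bridges commute with integration over these parameters.
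\end{lemma}

\begin{proof}
Let $h(z,a)$ be jointly $C^{j+\beta}$. For $i\le j$, uniform continuity of the derivatives makes $z\mapsto h(z,\cdot)$ a $C^i$ map into $C^{j-i+\beta}(I)$. Hence derivatives of order $i$ in $z$ commute with $B_W$. By \eqref{eq:bridge}, the result has $j-i$ further derivatives in $(s,w)$, which are jointly continuous and bounded by $C\|h\|_{j+\beta}$. Channels are the case $\beta=0$. If a parameter coincides with an output variable, such as $s$, treat the two as distinct and then restrict to the diagonal. The last assertion holds because bounded linear maps commute with Bochner integrals.
\end{proof}

\begin{lemma}\label{lem:lift}
Let Assumption~\ref{as:channels} hold, and let $g(s,a,w_1,w_2)$ be $C^j$ with $2\beta+1\le j\le m$. Let $B_3'$ be a bridge for any channel $K_3'$, and define $H$ by \eqref{eq:lift} with $B_3'$ in place of $B_3$. Then $\|H\|_{j-2\beta-1}\le C\|g\|_j$, and on $\cS\times\cA$,
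\begin{equation}\label{eq:two}
K_1K_2H=K_1K_2g,\qquad K_3'H=g+\lambda^\top B_{2,u}[D_g].
\end{equation}
The same holds with the indices $2$ and $3$ exchanged.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:param}, $\|F_g\|_j+\|D_g\|_{j-1}\le C\|g\|_j$, and each bridge costs $\beta$ derivatives. The second identity is the definition of a bridge. For the first, suppress $s$ and integrate out $w_1,w_2$ at an action $a_0\in\cA$. By \eqref{eq:bridge} and \eqref{eq:lambda}, the result is
\[
B'_{3,a}\big[F_g(a_0,a)+(a_0-a)^\top\Gamma_1(a_0,a)^\top D_g(a_0,a)\big].
\]
By the definition of $D_g$, the bracket equals $F_g(a_0,a_0)$ for every $a\in I$. Since $B_3'1=1$, the identity follows.
\end{proof}

Let $\cT h=K_YK_Z\{h(S',\pi)\}$ be the state--action transition operator. The next lemma is standard; see \citet{liu} and \citet[Lemma 1]{bian}.

\begin{lemma}\label{lem:balance}
For bounded $h$, we have $p^*(h-\gamma\cT h)=(1-\gamma)\E_{p_e}h(S,\pi)$. If $p^*=\omega p$ and $P'$ is another model, then
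\begin{equation}\label{eq:valuediff}
(1-\gamma)\{V_P(\pi)-V_{P'}(\pi)\}=P(\omega\delta')=p(\bK-\bK')(\omega\delta').
\end{equation}
\end{lemma}

\begin{proof}
Since $p_t^\pi\cT h=p_{t+1}^\pi h$, the series defining $p^*$ telescopes. Take $h=Q-Q'$. The Bellman equations give $h-\gamma\cT h=\bK\delta'$ and $\bK'\delta'=0$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\mathcal N_p$ be the space of $C^k$ functions of $(s,a,x,y,z)$ that vanish whenever $(s,a)\in\operatorname{supp}p$, and set
\[
\varpi_p(\eta)=\sup\Big\{\inf_{g_0\in\mathcal N_p}\|g-g_0\|_k:\ \|g\|_{k+1}\le1,\ \sup_{x,y,z}p(g^2)\le\eta\Big\}.
\]
Then $\varpi_p(\eta)\to0$ as $\eta\to0$. If $p$ dominates $c_0$ times Lebesgue measure, then $\varpi_p(\eta)\le C\eta^\kappa$.
\end{lemma}

\begin{proof}
Take admissible functions with $\eta\to0$. By Arzel\`a--Ascoli, every subsequence has a further subsequence converging in $C^k$. The limit is continuous and has $p(g^2)=0$ for all $x,y,z$, so it belongs to $\mathcal N_p$. This proves the first claim. For the second, use the Gagliardo--Nirenberg inequality $\|g\|_k\le C\|g\|_{L^2}^{r}\|g\|_{k+1}^{1-r}$, where $r=1/\{k+1+(d_O+d)/2\}$.
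\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

Put $\eps=\dist(P,P')$. We first show that
\begin{equation}\label{eq:pair}
|Pg-P'g|\le C\eps\|g\|_k\quad\text{if $g$ does not depend on $w_3$, or does not depend on $w_2$.}
\end{equation}

\emph{Step 1: alternative (a).} Let $g$ be free of $w_3$. Form $H$ as in Lemma~\ref{lem:lift}, taking $D_g$ and $B_2$ from $P$ and $B_3'$ from $P'$. The first identity in \eqref{eq:two} gives $PH=Pg$. The second gives $P'H=P'g$, because $\lambda=\rho$ and $K_1'\rho=0$. Since $H$ is a function of $O$,
\[
|Pg-P'g|\le\eps\|H\|_{k_0}\le C\eps\|g\|_k.
\]
The other case is symmetric.

\emph{Step 2: alternative (b).} Now $\lambda$ depends on the model. Let $\mathcal E$ extend functions from $a\in[0,1]$ to $a\in\mathbb R$, boundedly in each $C^j$ with $j\le m$; higher-order reflection followed by a cutoff will do. Extend $\theta$ by the formula $\theta(s,0)+\int_0^a\exp\{\mathcal E\log\partial_a\theta\}$, and extend $\theta'$ likewise. Both extensions have $a$-derivative in $[1/C,C]$. Hence the equation
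\[
\theta'(s,\tau(s,u))=\theta(s,u)
\]
defines a diffeomorphism $\tau(s,\cdot)$ of $\mathbb R$. On any fixed bounded set, $\tau$ and its inverse have uniformly bounded $C^{m-1}$ norms.

Let $g(s,a,w_1,w_2)$ be defined for $a$ in a fixed bounded interval containing $I$ and $\tau(\cS\times I)$. Suppress $s$, put $a_v=a+v\{\tau(u)-a\}$, and define
\begin{gather*}
D(u,a)=\frac{\int_0^1(\partial_aF_g)(u,a_v)\,dv}{\int_0^1(\partial_a\theta')(a_v)\,dv},\qquad
H=B'_{3,a}\big[g+\{l(y)-\theta'(a)\}B_{2,u}[D(u,a)]\big].
\end{gather*}
Then $\{\theta(u)-\theta'(a)\}D(u,a)=F_g(u,\tau(u))-F_g(u,a)$. The calculation in Lemma~\ref{lem:lift} gives $P'H=P'g$ and $PH=p\{F_g(a,\tau(a))\}$. It also gives $\|H\|_{k_0}\le C\|g\|_{k-1}$. Therefore
\begin{equation}\label{eq:shift}
|p\{F_g(a,\tau(a))\}-P'g|\le C\eps\|g\|_{k-1}.
\end{equation}
The same bound holds with $2$ and $3$ exchanged.

Given $h\in C^{k-1}(\cS\times I)$, apply \eqref{eq:shift} to $g=(\mathcal Eh)(\tau^{-1}(a))\,(x-a)$. Both models are mean-centered, so $P'g=0$ and $F_g(a,\tau(a))=h(a)\{a-\tau(a)\}$. Thus
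\begin{equation}\label{eq:tau}
|p\{h\cdot(\tau-a)\}|\le C\eps\|h\|_{k-1}.
\end{equation}
Finally, take any $g$ as in \eqref{eq:pair} and extend it by $\mathcal E$. The fundamental theorem of calculus gives $F_g(a,\tau(a))-F_g(a,a)=h(a)\{\tau(a)-a\}$ with $\|h\|_{k-1}\le C\|g\|_k$. Since $p\{F_g(a,a)\}=Pg$, bounds \eqref{eq:shift} and \eqref{eq:tau} prove \eqref{eq:pair}.

\emph{Step 3: general functions.} For $g=g(s,a,w)$, we have
\[
p(K_W-K_W')g=(Pg-P'g)-(p-p')K_W'g.
\]
Applying \eqref{eq:pair} to both terms yields
\begin{equation}\label{eq:weak}
|p(K_W-K'_W)g|\le C\eps\|g\|_k.
\end{equation}
Let $\mathbf J$ and $\mathbf J'$ be products of one channel for each of $X,Y,Z$, with every factor taken from $P$ or $P'$. Changing one factor at a time gives
\begin{equation}\label{eq:hybrid}
|p(\mathbf J-\mathbf J')f|\le C\eps\|f\|_k.
\end{equation}
The first assertion follows from $Pf-P'f=p(\bK-\bK')f+(p-p')\bK'f$. If Assumption~\ref{as:policy}(i) holds for $P'$, then \eqref{eq:valuediff} and \eqref{eq:hybrid} give
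\begin{equation}\label{eq:lip}
|V_P(\pi)-V_{P'}(\pi)|\le C\eps\|\omega\|_k,
\end{equation}
which proves the second. \qed

\subsection{Proof of Theorem \ref{thm:lift}}

The norm bound follows from Lemmas~\ref{lem:param} and~\ref{lem:lift}. Put $g=K_3f$ and $\tilde g=K_1K_2f-\bK f$. Then $K_1\tilde g=\tilde g$ and $K_3\tilde g=0$. Using \eqref{eq:two} and $K_1\lambda=0$, we obtain on $\cS\times\cA$
\begin{align*}
K_1K_3\Lambda f&=K_1g+K_1K_3\tilde g=K_1K_3f,\\
K_1K_2\Lambda f&=K_1K_2g+\tilde g=K_1K_2f,\\
K_2K_3\Lambda f&=K_2K_3f+\lambda^\top(D_g+D_{\tilde g})(s,a,a).
\end{align*}
Here $F_{\tilde g}$ and $D_{\tilde g}$ are formed with $2$ and $3$ exchanged. Suppress $s$ and define the $C^1$ function
\[
\Phi_f(u_1,u_2,u_3,a)=\int f(a,w_1,w_2,w_3)\prod_{i=1}^3K_i(dw_i\mid u_i).
\]
Then $F_g(u,a)=\Phi_f(u,u,a,a)$ and $F_{\tilde g}(u,a)=\Phi_f(a,a,u,a)-\Phi_f(a,a,a,a)$. At $u=a$, their gradients in $a$ are $(\nabla_3+\nabla_4)\Phi_f$ and $-\nabla_3\Phi_f$, respectively. Hence
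\[
(D_g+D_{\tilde g})(a,a)=\Gamma_1(a,a)^{-\top}\bK\nabla_af,
\]
which vanishes under \eqref{eq:compat}.

Conversely, let $H\in C^1$ solve \eqref{eq:three} with $\cA=I$. Then $\Phi_{H-f}$ vanishes whenever two of $u_1,u_2,u_3$ equal $a$. Its first three partial gradients therefore vanish at $(a,a,a,a)$. Differentiating $\Phi_{H-f}(a,a,a,a)=0$ shows that the fourth vanishes too. Since $H$ does not depend on $a$, the fourth equals $-\bK\nabla_af$. \qed

\subsection{Proof of Theorem \ref{thm:if}}

We have $\bK\delta=0$ and $\nabla_a\delta=-\nabla_aQ$, so $\bK\nabla_af_0=-\omega\nabla_aQ/(1-\gamma)$. For smooth $c(s,a)$, Assumption~\ref{as:channels}(iii) gives
\[
\bK\nabla_a(c^\top\rho)=\nabla_a\{c(s,a)^\top\Gamma(s,u,a)(u-a)\}\big|_{u=a}=-\Gamma(s,a,a)^\top c(s,a).
\]
Thus $f^\pi$ satisfies \eqref{eq:compat}. Since $\|f^\pi\|_{m-1}\le C$ and $m-2\beta-2=k+1$, Theorem~\ref{thm:lift} gives \eqref{eq:three} and the norm bound. In particular, $P\varphi^\pi=Pf^\pi=0$.

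Along a path, the Bellman contraction gives $\|Q_\zeta-Q\|_\infty=O(\zeta)$. Applying \eqref{eq:valuediff} with $P'=P_\zeta$ yields
\[
V_\zeta(\pi)-V(\pi)=\zeta P\{f_0(\dot\ell_Y+\dot\ell_Z)\}+O(\zeta^2).
\]
The function $f_0$ is orthogonal to $\dot\ell_0$ and $\dot\ell_X$. The function $f^\pi-f_0$ is orthogonal to all four scores, because $K_X\rho=K_X(\rho\dot\ell_X)=0$. So the derivative equals $P(f^\pi\dot\ell)$. Each score depends on $(s,a)$ and at most one measurement. By \eqref{eq:three}, the derivative therefore equals $P(\varphi^\pi\dot\ell)=P\{\varphi^\pi\E(\dot\ell\mid O)\}$. \qed

\subsection{Proof of Theorem \ref{thm:error} and Corollary \ref{cor:robust}}

\emph{Step 1: the exact bias.} Put $G=\wh\varphi^\pi-\wh f^\pi$. Substitute $K_W=\wh K_W+\Delta_W$ in $PG=pK_XK_YK_ZG$. Every term with at least two fitted channels vanishes, by \eqref{eq:three} for $\wh P$. The remaining terms form the first line of \eqref{eq:bias}. Since $K_X\rho=0$, Lemma~\ref{lem:balance} gives
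\[
V_{\wh P}(\pi)+P\wh f^\pi-V_P(\pi)=(1-\gamma)^{-1}P\{(\wh\omega-\omega)\wh\delta\}.
\]
This is the second line, because $\wh K_Y\wh K_Z\wh\delta=0$.

The first part of Corollary~\ref{cor:robust} follows by inspection of \eqref{eq:bias}. Under (a) with $\rho=x-a$, the function $G$ is affine in $x$. Then $\Delta_XG=0$, which proves the second part.

\emph{Step 2: products of channel errors.} Each term in the first line of \eqref{eq:bias} has the form $p\Delta_W\Delta_{W'}G_1$, where $G_1$ is a function of $(s,a,w,w')$ with $\|G_1\|_{k+1}\le C$. Put $g=\Delta_{W'}G_1$, so that $\|g\|_{k+1}\le C$. For each fixed $w$, \eqref{eq:weak} gives
\[
p(g^2)=p\Delta_{W'}(gG_1)\le C\eps .
\]
For $g_0\in\mathcal N_p$, with its superfluous arguments frozen, we have $p\Delta_Wg=p\Delta_W(g-g_0)$. A second use of \eqref{eq:weak}, with Lemma~\ref{lem:small}, gives $|p\Delta_Wg|\le C\eps\,\varpi_p(C\eps)$.

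\emph{Step 3: the density ratio.} Now let $g=\wh\omega-\omega$. By Theorem~\ref{thm:id},
\[
p(g^2)=p(\wh\omega g)-p^*g=\wh p^{\,*}g-p^*g+O(\eps).
\]
Let $C_1\ge2$ bound the norm of $\wh\cT$ on $C^k$, uniformly over $\cM$, and put $h=\sum_{j=0}^{J-1}\gamma^j\wh\cT^jg$. Then $\|h\|_k\le CC_1^J$ and $\|h-\gamma\wh\cT h-g\|_\infty\le C\gamma^J$. Lemma~\ref{lem:balance}, applied in both models, gives $\wh p^{\,*}(h-\gamma\wh\cT h)=p^*(h-\gamma\cT h)$. Hence, by \eqref{eq:hybrid},
\[
|\wh p^{\,*}g-p^*g|\le C\gamma^J+\gamma\,|p\{\omega(\wh\cT-\cT)h\}|\le C(\gamma^J+C_1^J\eps).
\]
For $0<\eps<1$, take $J=\lceil\log(1/\eps)/\log(C_1/\gamma)\rceil$. This proves
\begin{equation}\label{eq:omega}
p\{(\wh\omega-\omega)^2\}\le C\eps^\kappa .
\end{equation}
The bound is trivial for $\eps\ge1$, and follows for $\eps=0$ by letting $J\to\infty$. Subtracting an element of $\mathcal N_p$ from $g$ as in Step 2, and using \eqref{eq:hybrid}, we bound the second line of \eqref{eq:bias} by $C\eps\,\varpi_p(C\eps^\kappa)$. Lemma~\ref{lem:small} now gives both claims about $\mathcal B$.

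\emph{Step 4: the first-stage rate.} The unit ball of $C^{k_0}$ has sup-norm entropy $O(\eta^{-d_O/k_0})$ at scale $\eta$. Since $k_0>d_O/2$, the expected supremum over this ball of the centered average of $N_0$ independent observations is $O(N_0^{-1/2})$, uniformly in their common law \citep[Theorems 2.7.1 and 2.14.2]{vw}. Apply this at each time $t$ and average, to obtain $\E\dist(\mathbb P_0,P)\le CN_0^{-1/2}$. Finally, $\eps\le2\dist(\mathbb P_0,P)+N_0^{-1/2}$. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

Condition on the training data. The variables $\xi_i$ are then independent, identically distributed and bounded by $C$. We first bound their variance from below. In this proof $\|\cdot\|$ is the $L^2(P)$ norm.

Put $h=Q-\wh Q$ and $e=h-\gamma\cT h=(\bK-\wh\bK)\wh\delta$. By \eqref{eq:hybrid}, $p(e^2)=p(\bK-\wh\bK)(e\wh\delta)\le C\eps$. Lemma~\ref{lem:balance} gives $\gamma p^*\cT(g^2)\le p^*(g^2)$ for bounded $g$. By Jensen's inequality, $\gamma\cT$ thus has norm at most $\sqrt\gamma$ on $L^2(p^*)$. As $p^*\le Lp$, it follows that $p^*(h^2)\le C\eps$. Since $\delta-\wh\delta=\gamma h(S',\pi)-h(S,A)$, the same inequalities give $\|\omega(\wh\delta-\delta)\|^2\le C\eps$. Together with \eqref{eq:omega}, this yields $\|\wh f_0-f_0\|\le C\eps^\kappa$.

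Next let $e_1=(K_XK_Z-\wh K_X\wh K_Z)G$, with $G$ as above. By \eqref{eq:three} for $\wh P$, we have $e_1=K_XK_Z\wh\varphi^\pi-K_Z\wh f_0$ on $\cS\times\cA$. By \eqref{eq:hybrid},
\[
\|e_1\|^2=pK_Y(K_XK_Z-\wh K_X\wh K_Z)(e_1G)\le C\eps.
\]
The same argument applies with $Y$ and $Z$ exchanged. Since $\bK f_0=0$, we conclude that
\[
\|K_XK_Z\wh\varphi^\pi-K_Zf_0\|+\|K_XK_Y\wh\varphi^\pi-K_Yf_0\|+\|\bK\wh\varphi^\pi\|\le C\eps^\kappa .
\]
The projections of $\wh\varphi^\pi-\bK\wh\varphi^\pi$ onto functions of $(S,A,Y)$ and of $(S,A,Z)$ are orthogonal to each other. Bessel's inequality therefore gives $\|\wh\varphi^\pi-\bK\wh\varphi^\pi\|\ge\sigma_F-C\eps^\kappa$.

Along a trajectory, the terms $\wh\varphi^\pi(O_t)-(\bK\wh\varphi^\pi)(S_t,A_t)$ are martingale differences. The time average of $(\bK\wh\varphi^\pi)(S_t,A_t)$ has $L^2$ norm at most $\|\bK\wh\varphi^\pi\|$. Hence
\[
\operatorname{Var}(\xi_i)^{1/2}\ge T^{-1/2}\sigma_F-C\eps^\kappa .
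\]
With probability tending to one, the right side is bounded away from zero. On that event, the Berry--Esseen theorem applies to the standardized mean $\bar\xi$, with conditional error $O(N_1^{-1/2})$. Chebyshev's inequality gives $\wh\sigma^2/\operatorname{Var}(\xi_i)\to1$ in probability.

It remains to show that $\sqrt N\,\mathcal B\to0$ in probability. For $N_0=\lfloor N/2\rfloor$, this follows from $\mathcal B=o(\eps)$ and $\eps=O_p(N^{-1/2})$. On the stated subclass all bounds are uniform, and $\mathcal B=O_p(N_0^{-(1+\kappa)/2})$. This is $o_p(N^{-1/2})$ for either choice of $N_0$. \qed

\subsection{Proof of Corollary \ref{cor:learn}}

Changing one trajectory changes the distance between $P$ and the empirical law by at most $2/N$. By Step 4 above and the bounded-differences inequality, $P\in\mathcal C$ with probability at least $1-\alpha$. On this event, every member of $\mathcal C$ is within $2r_N$ of $P$. By \eqref{eq:lip},
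\[
V(\wh\pi)\ge\inf_{P'\in\mathcal C}V_{P'}(\wh\pi)\ge\inf_{P'\in\mathcal C}V_{P'}(\pi)-r_N\ge V(\pi)-C\|\omega^\pi\|_kr_N-r_N.
\]
Since $\|\omega^\pi\|_k\ge1$, the result follows. \qed

\subsection{Proof of Theorem \ref{thm:median}}

Constants in this proof may depend on $P_0$, $T$ and $\nu$.

\emph{Step 1: the alternatives.} By (ii) and coverage, $p^*$ puts no mass on $a\in\{0,1\}$. By (iii), there is then a smooth $\vartheta(s,a)$, vanishing for $a$ near $0$ and $1$, with $p^*(\vartheta\,\partial_aQ)\ne0$. Choose $\psi\in C_c^\infty(-1,1)$ with $\psi=1$ on $[-1/2,1/2]$ and $\int\psi=0$. For small $h>0$, set
\begin{gather*}
\zeta=h^{\nu+1},\qquad\tau(s,u)=u+\zeta\vartheta(s,u),\qquad\eta(s,u)=\int_0^{\zeta\vartheta(s,u)}q(v)\,dv,\\
q_h(x\mid s,u)=q(x-u)-\frac{\eta(s,u)}h\,\psi'\Big(\frac{x-u}h\Big).
\end{gather*}
The function $\eta$ and all its derivatives are $O(\zeta)$. Thus, for small $h$, $q_h$ is a density, is positive for $|x-u|\le h$, and is uniformly bounded in $C^\nu$. Its mean is $u$, because $\int\psi=0$. Its distribution function at $\tau(s,u)$ is $1/2+\eta-\eta\,\psi(\zeta\vartheta/h)=1/2$, so $\tau(s,u)$ is its unique median.

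Generate $(S_t,U_t,Y_t,Z_t)$ as under $P_0$, with $U_t$ in the role of the action, and draw $X_t$ from $q_h(\cdot\mid S_t,U_t)$. Define $P_h$ by declaring the action to be $A_t=\tau(S_t,U_t)$. Each $\tau(s,\cdot)$ is a diffeomorphism of $I$, and $\tau$ tends to the identity in $C^\infty$. Hence $P_h$ is median-centered. Its proxy channels are $K_W(\cdot\mid s,\tau^{-1}(s,a))$, with bridges $g\mapsto B_{W,u}[g(\tau(s,u))]$. Its channel for $X$ is uniformly smooth, as one sees by substituting $x=u+e$ and using $\int|h^{-1}\psi'(e/h)|\,de\le C$. This verifies the stated parts of Assumption~\ref{as:channels}.

In terms of $U$, every $P_h$ is mean-centered and satisfies Assumption~\ref{as:channels}. Theorem~\ref{thm:id} therefore identifies the law of $(S,U,X,Y,Z)$, and hence the median $\tau$ and the law of $(S,A,X,Y,Z)$. The channels of $(Y,Z)$ given $(S,U)$ are common to the family, and $\vartheta$ is not $p$-null. So the observed law determines $h$, and with it the value.

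\emph{Step 2: the observed laws are close.} Let $r_h$ and $r_0$ be the densities of $(X,Y,Z)$ given $S=s$ under $P_h$ and $P_0$. Since $\eta$ vanishes near the endpoints, integration by parts gives
\[
r_h-r_0=-\int_0^1\psi\Big(\frac{x-u}h\Big)\,\partial_u(\eta g_s)\,du .
\]
By the Cauchy--Schwarz inequality,
\[
(r_h-r_0)^2\le C\zeta^2\int_{|u-x|\le h}g_s\,du\ \int_{|u-x|\le h}\Big\{g_s+\frac{(\partial_ug_s)^2}{g_s}\Big\}du .
\]
For small $h$, the first integral is at most $2r_0/q(0)$. Divide by $r_0$, integrate over $x,y,z$, and use (ii). This gives $\chi^2(r_h,r_0)\le C\zeta^2h$, uniformly in $s$. The observed processes are Markov and have the same law of $S_1$. By the chain rule, the Kullback--Leibler divergence between the two datasets is at most $CNh^{2\nu+3}$.

\emph{Step 3: the values are separated.} Following $\pi$ in $P_h$ is the same as following, in $P_0$, the policy that draws $a\sim\pi(\cdot\mid s)$ and plays $\tau^{-1}(s,a)$. Let $\mu_h$ be the normalized discounted state law of this policy. The performance-difference identity \citep{kakade}, which is Lemma~\ref{lem:balance} for this policy applied to the function $Q$, gives
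\begin{align*}
(1-\gamma)\{V_{P_h}(\pi)-V_{P_0}(\pi)\}
&=\iint\{Q(s,\tau^{-1}(s,a))-Q(s,a)\}\,\pi(da\mid s)\,\mu_h(ds)\\
&=-\zeta\int(\vartheta\,\partial_aQ)(s,\pi)\,\mu_h(ds)+O(\zeta^2).
\end{align*}
The state transition operators of these policies are contractions on $C(\cS)$, and they converge strongly to that of $\pi$. So $\mu_h$ converges weakly to the state marginal of $p^*$, and the last integral tends to $p^*(\vartheta\,\partial_aQ)\ne0$. The two values therefore differ by at least $c_2h^{\nu+1}$, for some $c_2>0$.

Let $P_N$ be $P_h$ with $h=c_1N^{-1/(2\nu+3)}$, where $c_1$ is small enough that the divergence in Step 2 is at most $1/2$. By Pinsker's inequality, the total variation distance between the two datasets is at most $1/2$. Any estimator then errs by at least $c_2h^{\nu+1}/2$ with probability at least $1/4$ under one of the two models. \qed

\end{document}
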